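# Resonant Anomaly Detection with Concatenated and Paired Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation Assisted Likelihood-free Anomaly Detection (SALAD) reweights a simulation to data in a sideband and interpolates the weights into the signal region. Multi-SALAD handles several simulations by concatenating them, which discards the record of which simulation produced each event. We determine what this record is worth when the log-weight of each simulation is affine in the resonant feature. With $n$ events and sufficiently many simulations, the minimax discoverable signal fraction after concatenation is of order $n^{-(1-\gamma)/2}(\log n)^{-(1+\gamma)/2}$. For a centered signal region, $\gamma$ is the fraction of the mass range that the region occupies. The loss persists when the concatenated simulation is within any fixed factor of the true background. We then introduce Pair-SALAD, which compares pairs of events drawn from the same simulation. It attains the optimal rate $n^{-1/2}$, even if each simulation supplies only $O(1)$ events.

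## 1 Introduction

Resonant anomaly detection searches for an excess of events in a window of a mass-like feature, using the surrounding sideband to predict the background [1]. In SALAD [2], the prediction comes from a simulation. The simulation may be inaccurate, provided that its ratio to the background is simple enough to interpolate across the window. Chen, Nachman and Sala [3] extended this method to several simulations. Their Multi-SALAD merges the simulations into one reference dataset, on the grounds that the merged dataset can have much smaller weights than any of its parts.

Merging also erases each event's *tag*, the index of the simulation that produced it. This matters because a sum of simulations that are each easy to interpolate need not be easy to interpolate. We ask how much discovery reach is lost with the tags, whatever method is applied afterwards.

First, we find the minimax discovery threshold for concatenated simulations. The cost of concatenation grows exponentially with the number of simulations, until that number is of order $\log n$. It then saturates at a power of $n$, and in the saturated regime we determine the threshold up to a constant factor. Up to logarithms, concatenation turns $n$ events into $n^{1-\gamma}$.

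Next, we show that a small part of the tag information removes the whole loss. It is enough to know that two events came from the same simulation. The weight of such a pair depends on its two masses only through their sum. Pairs with one event on each side of the window measure this weight directly, so Pair-SALAD needs no interpolation.

Finally, we relate these results to earlier work. The finite-sample bound of Ref. [3] controls the reweighting loss in the signal region by its empirical value in the sideband, so it does not account for interpolation. Ref. [4] studies arithmetic and geometric combinations of biased simulations for estimating a signal fraction. With tags and a fixed number of simulations, our setting is a multi-sample density ratio model, where root-$n$ inference is standard [5]. Power laws governed by harmonic measure are classical in analytic continuation [6]; Ref. [7] treats entire functions. The closest analytic result is that of Brown and Grabovsky [8], who find the exponent for one-sided extrapolation of positive mixtures of exponentials. We treat interpolation across a gap and also obtain the exact logarithmic factor. Our use of pairs draws on conditional likelihood [9], the Mantel–Haenszel statistic [10], and the fact that grouped observations help identify mixtures [11]. To our knowledge, the cost of discarding the tags has not been determined before.

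Section 2 sets up the problem. Sections 3 and 4 treat concatenated and paired simulations, and Section 5 concludes. All proofs are in the appendix.

## 2 Problem Setup

An event has a binned discriminating feature $x$ in a finite set $\mathcal X$ and a resonant feature $m\in[-1,1]$. For fixed $-1<l<r<1$, the signal region is $SR=(l,r)$ and the sideband is $SB=[-1,l]\cup[r,1]$.

All datasets are independent Poisson processes. The data $\mathcal D$ have intensity $n(p+s)$, where $p$ is the background and the signal $s\ge0$ vanishes in the sideband. The signal strength is $\varepsilon=\sum_x\int s(x,m)\,dm$. Simulation $i\in[k]$ gives a dataset $\mathcal D_i^{\rm sim}$ with intensity $nq_i$. The concatenation $\mathcal D^{\rm sim}$ is the unordered union of these datasets. It has intensity $nq$ with $q=\sum_iq_i$, and weight $w=p/q$. We make two assumptions.

**(A1) Each simulation can be interpolated.** For some $B\in[0,\infty]$ and $\eta\ge0$,
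$$\log\frac{q_i(x,m)}{p(x,m)}=a_i(x)+b_i(x)\,m+\zeta_i(x,m),\qquad |b_i|\le B,\quad|\zeta_i|\le\eta .$$

**(A2) The concatenation has bounded weights.** For a fixed $W>1$, both $p$ and $w$ take values in $[1/W,W]$.

When $\eta=0$, (A1) says that a reweighting classifier whose logit is affine in $m$ is correctly specified for every simulation. If $m$ is a log-mass, each simulation may have the wrong normalization and spectral index in each bin. The functions $p,s,a_i,b_i,\zeta_i$ are unknown, and no smoothness is assumed of $p$ or $s$.

Fix $\alpha\in(0,1/2)$. A test *discovers strength* $\varepsilon_0$ if, uniformly under (A1) and (A2), it rejects with probability at most $\alpha$ when $s=0$ and at least $1-\alpha$ when $\varepsilon\ge\varepsilon_0$. Tests may depend on $n,k,B,\eta,W$. We define two thresholds as infima of such $\varepsilon_0$:

- $\varepsilon_{\rm tag}$, over tests that see $\mathcal D,\mathcal D_1^{\rm sim},\dots,\mathcal D_k^{\rm sim}$;
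- $\varepsilon_{\rm cat}$, over tests that see only $\mathcal D$ and $\mathcal D^{\rm sim}$.

We combine statistical and systematic errors by writing
$$\delta=n^{-1/2}+\eta,\qquad L=\log(1/\delta).$$
Positive constants $c,C$, including those hidden in $\lesssim$ and $\asymp$, depend only on $l,r,W,|\mathcal X|,\alpha$. All results hold for $\delta$ below such a constant.

## 3 Gap-SALAD: Learning from Concatenated Simulations

**Standard Multi-SALAD.** Multi-SALAD learns $w$ in the sideband and evaluates it in the signal region. For $\eta=0$, differentiating $1/w=\sum_ie^{a_i+b_im}$ gives
$$\partial_m^2\log w=-\operatorname{Var}(b_i),$$
where $i$ is drawn with probability $q_i(x,m)/q(x,m)$. Any disagreement among the slopes therefore makes $\log w$ strictly concave. A reweighting model that is exact for each simulation can then report a false excess.

**Example 1.** Let $SR=(-\frac12,\frac12)$, $p=1$, $s=0$ and $q_\pm=e^{\pm m}/(2\sinh1)$. Either simulation alone, scaled to the size of the data, has maximum weight $e\sinh1\approx3.2$, and an affine logit reweights it exactly. The concatenation has $w=\sinh1/\cosh m$, with maximum about $1.2$. By symmetry and strict convexity of the cross-entropy, its best affine logit on the sideband is constant. The predicted signal-region yield is then
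$$\frac{\sinh\frac12}{\sinh1-\sinh\frac12}\approx0.80$$
times the true yield, even with unlimited data.

A richer model repairs this example. The rest of this section determines how far any repair can go.

### 3.1 Gap-SALAD Method

Up to an error of order $\eta$, the inverse weight $1/w$ is a positive sum of exponentials. Such a sum is analytic and bounded in the strip $|\operatorname{Re}z|<1$. We estimate it in the sideband and continue it across the gap with an explicit kernel $\psi$, given in Appendix B.

> **Algorithm 1: Gap-SALAD.** In each bin $x$:
>
> 1. Divide $SB$ into intervals of length $\asymp n^{-1/2}$. Let $Y_j$ and $Z_j$ be the counts of $\mathcal D$ and $\mathcal D^{\rm sim}$ in interval $j$, and set $\tilde u=Z_j/(Y_j+1)$ on that interval.
> 2. For $m\in SR$, compute $\hat u(m)=\int_{SB}\psi(m,t)\,\tilde u(t)\,dt$.
> 3. Compute $T=\frac1n\Big(\sum_{m\in\mathcal D\cap SR}\hat u(m)-|\mathcal D^{\rm sim}\cap SR|\Big)$.
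>
> Reject if $T>C\rho$ in some bin, with $\rho$ as in (1).

### 3.2 Theoretical Results

Define $\gamma\in(0,1)$ and the rate $\rho$ by
$$\sin\frac{\pi\gamma}{2}=\frac{\sin\big(\pi(r-l)/4\big)}{\cos\big(\pi(r+l)/4\big)},\qquad \rho=\delta^{1-\gamma}L^{-(1+\gamma)/2}.\tag{1}$$
For a centered window, $\gamma=|SR|/(|SR|+|SB|)$.

**Theorem 1.** *For all $k$ and $B$, Gap-SALAD discovers strength $C\rho$. Conversely, if $2\le\lambda\le L$ and $\min(k,B)\ge CL\lambda^{3/2}$, then $\varepsilon_{\rm cat}\gtrsim\delta^{C/\lambda}\rho$. In particular, when $\min(k,B)\ge CL^{5/2}$,*
$$\varepsilon_{\rm cat}\asymp\delta^{1-\gamma}\,\big(\log(1/\delta)\big)^{-(1+\gamma)/2}.$$

Three features of the lower bound are worth noting.

- *Small weights do not remove the loss.* The bound holds for every fixed $W>1$.
- *The hidden signal looks like a resonance.* In the construction for $\lambda=L$, it is a bump of width about $L^{-1/2}$.
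- *Unequal simulation sizes are not the cause.* For $k\ge CL^{9/2}$, the construction can use simulations whose expected sizes agree within a factor of two (Lemma 5).

The next result also covers few simulations and mild slopes.

**Theorem 2.** *Let $\Lambda=\min\{k,\ L/\log(2+L/B)\}$, with $\Lambda=0$ if $B=0$. For all $k$ and $B$,*
$$\delta\,e^{c\Lambda}\lesssim\varepsilon_{\rm cat}\lesssim\delta\,e^{C\Lambda}.$$

Together, the theorems locate a transition. As $\delta\to0$,
$$\varepsilon_{\rm cat}=\begin{cases}\delta^{1-o(1)}&\text{if }\min(k,B)/L\to0,\\ \delta^{1-\gamma+o(1)}&\text{if }\min(k,B)/L\to\infty.\end{cases}$$
For a fixed number of simulations, the best test on the concatenation loses only a constant factor. The same is true when the weights do not depend on $m$, as in the synthetic experiment of Ref. [3]. The polynomial loss occurs when many individually poor simulations complement one another.

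## 4 Pair-SALAD: Learning from Pairs of Events

**Separate reweighting.** The direct way to use tags is to fit one weight function per simulation, as in the SALAD-Switch baseline of Ref. [3]. This brings back the large individual weights, and it requires enough events to fit each of them. We avoid estimating these weights altogether.

### 4.1 Pair-SALAD Method

Take $\eta=0$ and fix a bin $x$. Two events from simulation $i$ have joint density proportional to
$$q_i(m)\,q_i(m')=p(m)\,p(m')\,e^{2a_i+b_i(m+m')}.$$
If we form pairs first and concatenate afterwards, the joint density is $p(m)p(m')V(m+m')$ for a single unknown function $V$.

Pairs with one event in each half of the sideband realize every sum in $[r-1,l+1]$. An event anywhere in the signal region can also reach each of these sums with a suitable partner. We can therefore compare the two kinds of pair at equal values of $m+m'$, where $V$ cancels.

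> **Algorithm 2: Pair-SALAD.** Let $I$ be the middle half of $[r-1,l+1]$, divided into intervals $I_j$ of equal length $h\asymp n^{-1/2}$. In each bin $x$:
>
> 1. Split $\mathcal D$ and each $\mathcal D_i^{\rm sim}$ at random into disjoint pairs, dropping any leftover event. Concatenate the simulated pairs.
> 2. Among data pairs with $m+m'\in I_j$, let $Y_j$ count those with both events in $SB$, and let $Y_j'$ count the rest. Define $Z_j,Z_j'$ in the same way for simulated pairs.
> 3. Compute $T=\frac1{n^2h}\sum_j\big(Y_j'Z_j-Y_jZ_j'\big)$.
>
> Reject if some bin has $T>C\delta$ or more than $4Wn$ data events.

### 4.2 Theoretical Results

**Theorem 3.** *For all $1\le k\le n$ and all $B\in[0,\infty]$, we have $\varepsilon_{\rm tag}\asymp\delta$. Pair-SALAD attains this rate.*

We compare this with Theorem 1.

- The constants do not depend on $k$, $B$ or the individual weights. The simulations may have arbitrary sizes, averaging $O(1)$ events.
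- Suppose that $\eta=0$ and a centered window covers half the mass range. In the saturated regime, pairing improves the threshold from $n^{-1/4}(\log n)^{-3/4}$ to $n^{-1/2}$.
- The gain survives with unlimited data. A modeling error $\eta$ limits Pair-SALAD at order $\eta$. Concatenation can amplify this limit to $\eta^{1-\gamma}$, up to a logarithmic factor.

## 5 Conclusions and Outlook

Concatenating simulations can reduce weights while making them harder to interpolate. We found the resulting discovery threshold and showed that concatenating pairs restores the optimal rate. These are worst-case results for finitely many bins of $x$, and we have not tested the methods on collider samples. Open directions include 1) the exact exponent when $\min(k,B)\asymp\log(1/\delta)$, 2) pairing events with continuous, high-dimensional $x$, and 3) using larger groups of events when log-weights are polynomial in $m$.

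## Appendix

Appendix A collects notation, and Appendix B defines the kernel of Algorithm 1. Appendix C proves five lemmas, from which Appendix D derives the theorems.

## A Glossary

| Symbol | Meaning |
|---|---|
| Exponential sum | $F(m)=\sum_jc_je^{b_jm}$, with real $c_j$ and distinct real *slopes* $b_j$ |
| $\lVert F\rVert_*$ | $\sum_j\lvert c_j\rvert e^{\lvert b_j\rvert}$, a submultiplicative norm that bounds $\lvert F\rvert$ on $[-1,1]$ |
| $u_i,\ u$ | $u_i=e^{a_i+b_im}$ and $u=\sum_iu_i$ |
| $N$ | The solution of $\sqrt N\,e^{\pi N/2}=1/\delta$ |
| $R$ | $e^{\pi\gamma N/2}=(\delta\sqrt N)^{-\gamma}$ |
| $\mathcal S,\ \Omega$ | The strip $\lvert\operatorname{Re}z\rvert<1$, and $\mathcal S\setminus SB$ |

We have $N\asymp L$, $N\le L$ and $\delta R/\sqrt N\asymp\rho\gtrsim\delta$. Also $\delta R\to0$ as $\delta\to0$.

## B Additional Algorithmic Details

For $z\in\mathcal S$, let $\tau(z)=\log\tan\frac{\pi(z+1)}4$. Put
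$$\tau_0=\frac{\tau(l)+\tau(r)}2,\qquad\Delta=\frac{\tau(r)-\tau(l)}2,\qquad\beta=\frac1{\cosh\Delta},\qquad m_*=\tau^{-1}(\tau_0).$$
With principal branches, define
$$\xi(z)=\beta\cosh(\tau(z)-\tau_0),\qquad\theta(z)=\arccos\xi(z).$$

To define the kernel, compute $\xi$ and $\theta$ for the slightly larger window $(l-1/N,\,r+1/N)$. For $m\in SR$ and $t$ in the sideband of this larger window, set
$$\psi(m,t)=\frac{e^{N\theta(m)+(t-m)^2}\,\sin\big(N\operatorname{arcosh}\xi(t)\big)}{\pi\,|t-m|}.\tag{2}$$
Set $\psi=0$ for other $t$. This is a Carleman-type formula [12].

## C Additional Theoretical Results

### C.1 Geometry of the Sideband

**Lemma 1.** *The following statements hold, with constants that are uniform over compact sets of windows $-1<l<r<1$.*

1. *The function $\theta$ is analytic in $\Omega$, with $0<\operatorname{Re}\theta<\pi/2$ and $\theta(\bar z)=\overline{\theta(z)}$. On $SB$, $\theta(t\pm i0)=\mp i\operatorname{sgn}(t-m_*)\operatorname{arcosh}\xi(t)$. The function $\cosh N\theta$ extends analytically to $\mathcal S$ and has modulus at most $1$ on $SB$.*
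2. *On $SR$, $\theta$ is real and $\pi\gamma/2-\theta(m)\asymp(m-m_*)^2$.*
3. *For $y>0$, $\theta(\pm1+iy)=\pi/2\mp i\varphi_\pm(y)$ with $\varphi_\pm$ real, $|\varphi_\pm'|\le1/y$ and $\varphi_\pm''\gtrsim e^{-\pi y}$.*

*Proof.* The map $\tau$ sends $\mathcal S$ conformally onto $|\operatorname{Im}\tau|<\pi/2$ and is increasing on $(-1,1)$. From $\cosh(\sigma+i\phi)=\cosh\sigma\cos\phi+i\sinh\sigma\sin\phi$, we see that $\operatorname{Re}\xi>0$ and that $\xi\in[1,\infty)$ exactly on $SB$. On the right half-plane minus $[1,\infty)$, arccos is analytic with real part in $(0,\pi/2)$. On the cut, $\arccos(\xi\pm i0)=\mp i\operatorname{arcosh}\xi$. Since cosh is even, $\cosh N\theta$ is continuous across $SB$, and hence analytic by Morera's theorem. This proves part 1.

For part 2, $\cos\theta(m_*)=\beta$ gives
$$\sin\theta(m_*)=\tanh\Delta=\frac{e^{\tau(r)}-e^{\tau(l)}}{e^{\tau(r)}+e^{\tau(l)}}=\sin\frac{\pi\gamma}2.$$
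Moreover, $\theta(m_*)-\theta(m)\asymp\cos\theta(m)-\beta=\beta\big(\cosh(\tau(m)-\tau_0)-1\big)\asymp(m-m_*)^2$.

For part 3, $\tau(\pm1+iy)=\pm\sigma+i\pi/2$ with $\sigma=\log\coth(\pi y/4)$. Thus $\varphi_\pm=\operatorname{arsinh}(\beta\sinh(\sigma\mp\tau_0))$. We have $\sinh\sigma=1/\sinh(\pi y/2)$ and $\sigma'=-\frac\pi2\sinh\sigma$, so
$$\varphi_\pm'=-\frac\pi2\,\sinh\sigma\;H(\sigma\mp\tau_0),\qquad H(v)=\frac{\beta\cosh v}{\sqrt{1+\beta^2\sinh^2v}}\in[\beta,1].$$
This gives $|\varphi_\pm'|\le1/y$. Finally, $H'/H=(1-H^2)\tanh v$ has modulus at most $1-\beta^2$. Therefore
$$\varphi_\pm''=\frac{\pi^2}4\sinh^2\sigma\;H\,\Big(\coth\sigma+\frac{H'}H\Big)\ge\frac{\pi^2\beta^3}{4\sinh^2(\pi y/2)}.\qquad\square$$

### C.2 Interpolating Exponential Sums

**Lemma 2.** *There is a function $g:SR\to(0,1]$ with $\int g\lesssim N^{-1/2}$ such that, for every exponential sum $F$ and every $m\in SR$,*
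$$\sup_t|\psi(m,t)|\lesssim R\,g(m),\qquad\Big|F(m)-\int_{SB}\psi(m,t)F(t)\,dt\Big|\lesssim\delta R\,g(m)\,\|F\|_*.$$

*Proof.* Here $\theta$, $m_*$ and $\Omega$ refer to the larger window, whose exponent is $\gamma+O(1/N)$. By Lemma 1(2), $e^{N\theta(m)}\lesssim Rg(m)^2$ with $g(m)=e^{-cN(m-m_*)^2}$. In (2), we always have $|t-m|\ge1/N$, and $|t-m|\gtrsim1$ when $m$ is within a small fixed distance of $m_*$. Hence $g(m)/|t-m|\lesssim1$, which gives the first bound.

For the second bound, it suffices to take $F=e^{bm}$. Apply the residue theorem in $\Omega$ to
$$\frac{e^{bz}\,e^{N(\theta(m)-\theta(z))+(z-m)^2}}{z-m}.$$
This function has residue $e^{bm}$ at $m$ and decays like $e^{-(\operatorname{Im}z)^2}$. It extends continuously to the boundary from each side, except at $\pm1$, where it is bounded. By Lemma 1(1), the two sides of the sideband together contribute $\int\psi(m,t)e^{bt}dt$.

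Four vertical half-lines remain. By Lemma 1(3) and conjugation symmetry, each contributes at most
$$e^{|b|}e^{N(\theta(m)-\pi/2)}\Big|\int_0^\infty e^{i(by\pm N\varphi_\pm(y))}A(y)\,dy\Big|,\qquad|A|+|A'|\lesssim(1+y)e^{-y^2}.$$
Van der Corput's lemma [13] states that a smooth real phase with $|\Phi''|\ge\nu$ on $[y_0,y_1]$ satisfies
$$\Big|\int_{y_0}^{y_1}e^{i\Phi}A\Big|\le C\nu^{-1/2}\Big(|A(y_1)|+\int_{y_0}^{y_1}|A'|\Big).$$
Apply it on each interval $(j,j+1)$ with $\nu=cNe^{-\pi j}$, taking a limit at $y=0$. Summing over $j$ bounds the integral by $CN^{-1/2}$, uniformly in $b$. Since $N^{-1/2}e^{-\pi N/2}=\delta$, the claim follows. $\square$

Call an exponential sum $F$ *hidden* if $\|F\|_*\le1$, $|F|\le\delta$ on $SB$, and $F\ge0$ on $SR$. When counting the terms of a hidden sum, we always include a constant term.

**Lemma 3.** *For $2\le\lambda\le N$, there is a hidden $F$ with at most $CN\lambda^{3/2}$ terms, slopes of modulus at most $2N\lambda$, and $\int_{SR}F\gtrsim e^{-CN/\lambda}\rho$.*

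*Proof.* Let $\mu=1-1/\lambda$. Compute $\theta$ for the window $(\mu l,\mu r)$, whose exponent is $\gamma+O(1/\lambda)$, and define
$$f(z)=(1-z^2)\,e^{N(z^2-1)/\lambda}\cosh N\theta(z).$$
By Lemma 1, $f$ is analytic in $\mathcal S$ and continuous on its closure. With $y=\operatorname{Im}z$,
$$|f(z)|\lesssim e^{\pi N/2}(1+y^2)e^{-Ny^2/\lambda}.\tag{3}$$
On the lines $\operatorname{Re}z=\pm1$, the zero of $1-z^2$ cancels the singularity in $|\varphi_\pm'|\le1/|y|$. So $f$ is Lipschitz on these lines, and
$$N|f|+|\partial_yf|\lesssim Ne^{\pi N/2}(1+|y|)^3e^{-y^2}.\tag{4}$$

Let $\omega=2\sqrt\lambda$ and $\tilde f(z)=\sum_{\ell\in\mathbb Z}f(z+i\ell\omega)$. Since $N\omega^2/\lambda=4N$, (3) gives $|\tilde f-f|\lesssim1$ on $[-1,1]$. The periodic analytic function $\tilde f$ has an expansion $\sum_jc_je^{b_jz}$ with $b_j=2\pi j/\omega$ and real $c_j$. Its Fourier coefficients on the two boundary lines are $c_je^{\pm b_j}$. Parseval's identity and (4) give
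$$\sum_j(N^2+b_j^2)\,c_j^2e^{2|b_j|}\lesssim N^2e^{\pi N}/\omega .$$
Since $\sum_j(N^2+b_j^2)^{-1}\lesssim\omega/N$, Cauchy–Schwarz yields $\|\tilde f\|_*\lesssim\sqrt Ne^{\pi N/2}=1/\delta$.

Now let $F_0(m)=\sum_{|b_j|\le2N\lambda}c_je^{\mu b_jm}$. On $[-1,1]$, the omitted terms total at most $e^{-2N}\|\tilde f\|_*\lesssim1$. Hence $|F_0(m)-f(\mu m)|\le C_0$ for a constant $C_0$.

We have $|f(\mu m)|\le1$ on $SB$ and $f(\mu m)\gtrsim e^{-N/\lambda}e^{N\theta(\mu m)}$ on $SR$. Thus $F=c\delta(F_0+C_0)$ is hidden for small $c$. By Lemma 1(2), $\int_{SR}F\gtrsim e^{-CN/\lambda}\,\delta R/\sqrt N$. $\square$

The next lemma is a Remez-type inequality. Borwein and Erdélyi [14] proved a pointwise inequality of this kind for small gaps. We give a direct proof for a gap of any width.

**Lemma 4.** *Let $F$ be an exponential sum with at most $K$ terms, or a polynomial of degree less than $K$. Then $\int_{-1}^1|F|\le C^K\int_{SB}|F|$.*

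*Proof.* Let $d=\min(1+l,1-r)$, $h=d/(2K)$ and $(Ef)(m)=f(m-h)$. Suppose that $A=\prod_j(1-z_jE)$ has at most $K$ factors, with $0\le z_j\le1$. We claim that
$$\int_{-1}^1|f|\le C^K\Big(\int_{-1}^{-1+Kh}|f|+\int_{-1+Kh}^1|Af|\Big).\tag{5}$$
To see this, replace $f$ by zero to the left of $-1$. This leaves $Af$ unchanged on $[-1+Kh,1]$, and on $[-1,-1+Kh]$ it gives $\int|Af|\le2^K\int|f|$. Now write $f=A^{-1}(Af)$ and expand $A^{-1}$ in powers of $E$. Only powers up to $2/h$ contribute on $[-1,1]$. Their coefficients are dominated by those of $(1-E)^{-K}$, so they sum to at most $2^{K+2/h}\le C^K$. This proves (5).

For an exponential sum, put
$$A_-=\prod_{b_j\le0}(1-e^{b_jh}E),\qquad A_+=\prod_{b_j>0}(1-e^{-b_jh}E^{-1}).$$
Then $A_+A_-F=0$. The mirror image of (5), applied to $A_-F$ with the operator $A_+$, gives
$$\int_{-1}^1|A_-F|\le C^K\int_{1-Kh}^1|A_-F|\le(2C)^K\int_{1-d}^1|F|.$$
Applying (5) to $F$ with $A=A_-$ finishes this case. For a polynomial, use (5) with $A=(1-E)^K$. $\square$

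### C.3 From Exponential Sums to Undetectable Signals

**Lemma 5.** *Let $F=\sum_{j=1}^Kc_je^{b_jm}$ be hidden, with $K\le k$ and $|b_j|\le B$. Then $\varepsilon_{\rm cat}\gtrsim\int_{SR}F$. If $K=1$, the same bound holds for $\varepsilon_{\rm tag}$. If $k\ge CK(1+\max_j|b_j|)$, the bound on $\varepsilon_{\rm cat}$ holds even when the expected sizes of the simulations must agree within a factor of two.*

*Proof.* We use the same construction in every bin $x$. For a small constant $\kappa$, let
$$A_j=\mathbf 1\{b_j=0\}+\kappa\big(|c_j|+e^{-|b_j|}/K\big),\qquad U_0=\sum_jA_je^{b_jm},\qquad U_1=U_0+\kappa^2F.$$
Both sums have positive coefficients and take values in $[1,1+3\kappa]$. Consider two instances.

- *No signal:* $p=1$, $s=0$ and $q_j=A_je^{b_jm}$.
- *Signal:* $p'=1$ on $SB$ and $p'=U_0/U_1$ on $SR$, with $s'=1-p'$ and $q_j'=p'\,(A_j+\kappa^2c_j)e^{b_jm}$.

Both satisfy (A1) and (A2) once $1+3\kappa\le W$. On $SR$ we have $s'=\kappa^2F/U_1\ge0$, so the signal strength is $\gtrsim\int_{SR}F$. The data have the same law in both instances. The concatenated intensities agree on $SR$, while on $SB$ they are $nU_0$ and $nU_1$.

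If $\eta\le n^{-1/2}$, the Kullback–Leibler divergence between the two observations is at most
$$n|\mathcal X|\int_{SB}\frac{(U_1-U_0)^2}{U_0}\le8|\mathcal X|\kappa^4.$$
For small $\kappa$, Pinsker's inequality makes their total variation distance less than $1-2\alpha$.

If $\eta>n^{-1/2}$, multiply every $q_j'$ by $U_0/U_1$ on $SB$. This is allowed, since $|\log(U_0/U_1)|\le\kappa^2\delta\le\eta$ there. The two observations then have the same law. In either case, no test has both errors at most $\alpha$.

To obtain exactly $k$ simulations, split simulation $j$ into $k_j\ge1$ equal parts, with $\sum_jk_j=k$. This leaves the concatenation unchanged. If $K=1$, the tags are uniform and independent of the events in both instances, so they carry no information.

For the last claim, let $\pi_j$ be the share of $q_j$ in $\int U_0$. Then $\pi_j\gtrsim1/(K(1+|b_j|))$, so we may assume $k\pi_j\ge10$. Choose $k_j$ with $|k_j-k\pi_j|<1$. The expected sizes then agree within a factor $11/9$ in the first instance, and they change by factors $1+O(\kappa)$ in the second. $\square$

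## D Proofs

For the upper bounds, we test each bin $x$ with error at most $\alpha/|\mathcal X|$. Some bin contains signal strength at least $\varepsilon/|\mathcal X|$, so we fix one bin and drop $x$. Since $\eta\le1$, the assumptions give
$$\frac1{eW}\le u\le eW,\qquad|q-pu|\lesssim\eta,\qquad\|u\|_*\le u(-1)+u(1)\lesssim1.\tag{6}$$
The function $u$ is convex and bounded, so its total variation is $O(1)$.

We also use the *counting test*, which rejects when $|\mathcal D|>4Wn$. By Chebyshev's inequality, it separates $s=0$ from $\varepsilon\ge8W$ with errors $O(1/n)$.

### D.1 Proof of Theorem 1

*Lower bound.* Apply Lemma 3 with $\min(\lambda,N)$ in place of $\lambda$, and then apply Lemma 5. The bound follows because $N/\min(\lambda,N)\le L/\lambda$. For $\lambda=L$, the factor $\delta^{C/\lambda}$ is a constant.

*Upper bound.* The counts $Y_j,Z_j$ are independent Poisson variables with means $y_j,z_j\asymp\sqrt n$. We have
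$$\mathbb E\frac1{Y_j+1}=\frac{1-e^{-y_j}}{y_j},\qquad\mathbb E\frac1{(Y_j+1)^2}\le\frac1{y_j^2}+\frac3{y_j^3}.$$
The second bound uses $\frac1{(Y+1)^2}\le\frac1{(Y+1)(Y+2)}+\frac3{(Y+1)(Y+2)(Y+3)}$. So on interval $j$, $\tilde u$ has mean $(1-e^{-y_j})z_j/y_j$ and variance $O(n^{-1/2})$.

By (6), $z_j/y_j$ is within $O(\eta)$ of a weighted average of $u$ over that interval. Bounded variation then gives $\int_{SB}|\mathbb E\tilde u-u|\lesssim\delta$. By Lemma 2, the bias of $\hat u(m)$ is $O(\delta Rg(m))$. Its variance is a sum of $O(\sqrt n)$ terms, each $O(R^2g(m)^2n^{-3/2})$. Hence
$$\mathbb E|\hat u(m)-u(m)|\lesssim\delta R\,g(m).$$

Let $T_0$ be the statistic $T$ with $u$ in place of $\hat u$. It has mean $\int us+O(\eta)$ and variance $O((1+\varepsilon)/n)$. The signal-region events are independent of $\hat u$, so
$$\mathbb E|T-T_0|\lesssim\delta R\int_{SR}g\,(p+s)\lesssim\rho+\delta R\,\varepsilon.$$
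Altogether, $\mathbb E|T-\int us|\lesssim\rho+\delta R\,\varepsilon$. Since $\int us\ge\varepsilon/(eW)$ and $\delta R\to0$, Markov's inequality shows that a threshold $C_1\rho$ discovers strength $C_2\rho$ for suitable constants $C_1,C_2$. $\square$

### D.2 Proof of Theorem 2

*Lower bound.* Let $\nu=\lfloor\Lambda/16\rfloor$. If $\nu=0$, apply Lemma 5 to $F=\delta$. Otherwise let $h=\min(1,B/\nu)$ and
$$f(m)=1+\frac1{h^2}\sinh\frac{h(m-l)}2\sinh\frac{h(r-m)}2=1+\frac{\cosh\frac{h(r-l)}2-\cosh\big(h(m-\frac{l+r}2)\big)}{2h^2}.$$
This sum has slopes $0,\pm h$, and $\|f\|_*\le4/h^2$. Since $\sinh^21<2$, we have $|f|\le1$ on $SB$. On $SR$, $f\ge1+(m-l)(r-m)/4$.

The sum $F=\delta f^\nu$ has at most $2\nu+1\le k$ terms, with slopes of modulus at most $B$. Since $\nu\le L$, we have $4/h^2\le(2+L/B)^4$, and hence $\|F\|_*\le\delta e^{L/4}\le1$. So $F$ is hidden, and $\int_{SR}F\gtrsim\delta e^{c\nu}$. Lemma 5 gives the bound.

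*Upper bound.* We include the counting test, so we may assume $\varepsilon\le8W$. Let $\hat P,\hat Q$ be the counting measures of $\mathcal D,\mathcal D^{\rm sim}$ divided by $n$. Let $\mathcal U$ be the class of exponential sums with at most $k$ terms, positive coefficients, slopes of modulus at most $B$, and values in $[1/(eW),eW]$. Reject unless some $v\in\mathcal U$ satisfies
$$\Big|\int_Jv\,d\hat P-\hat Q(J)\Big|\le C_1\delta\quad\text{for all intervals }J\subset[-1,1].\tag{7}$$

By Doob's maximal inequality, with probability at least $1-\alpha/(2|\mathcal X|)$, both $\hat P(J)$ and $\hat Q(J)$ are within $Cn^{-1/2}$ of their means for all $J$. Work on this event. Members of $\mathcal U$ have uniformly bounded variation, so integration by parts gives the same accuracy for $\int_Jv\,d\hat P$, uniformly in $v$ and $J$. If $s=0$, then $v=u$ satisfies (7) for large $C_1$.

Conversely, suppose that $v$ satisfies (7), and put $F=v-u$. Then
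$$\Big|\int_J(Fp+vs)\Big|\lesssim\delta\quad\text{for all }J.\tag{8}$$
Taking $J=SR$ gives $\varepsilon\lesssim\delta+\int_{SR}|F|$. We bound this integral in two ways.

First, $F$ has at most $2k$ terms, so by Rolle's theorem it changes sign fewer than $2k$ times. Apply (8) to the intervals of constant sign in $SB$, where $s=0$. This gives $\int_{SB}|F|\lesssim k\delta$, and Lemma 4 yields $\varepsilon\lesssim\delta e^{Ck}$.

Second, let $\Lambda_B=L/\log(2+L/B)$ and suppose $0<B\le L$. For $D=\lceil C\Lambda_B\rceil$ with $C$ large, we have $D/(eB)\ge(2+L/B)^{1/2}$. Since $|F^{(D)}|\le B^D(u+v)$, the Taylor polynomial of $F$ at $0$ of degree $D-1$ has uniform error $O((eB/D)^D)=O(\delta)$. This polynomial therefore also satisfies (8), and it has fewer than $D$ sign changes. The same argument yields $\varepsilon\lesssim\delta e^{C\Lambda_B}$.

If $B=0$, then $F$ is constant and we take $D=1$. If $B>L$, then $\Lambda_B\gtrsim L$, and the counting test alone gives $\varepsilon_{\rm cat}\le8W\lesssim\delta e^{C\Lambda_B}$. Taking the smaller of the two bounds completes the proof. $\square$

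### D.3 Proof of Theorem 3

The lower bound is Lemma 5 with $F=\delta$. For the upper bound, the counting test lets us assume $\varepsilon\le8W$.

*The pair processes.* A Poisson sample of mean size $\nu$ gives $M$ pairs, where $\mathbb EM\asymp\min(\nu,\nu^2)$ and $\operatorname{Var}M\lesssim\mathbb EM$. Given $M$, the pairs are i.i.d., with independent coordinates. So if $\Pi$ is the mean measure of the pairs, every bounded $f$ satisfies
$$\operatorname{Var}\sum_{\rm pairs}f=\mathbb EM\operatorname{Var}f+\operatorname{Var}M\,(\mathbb Ef)^2\lesssim\int f^2\,d\Pi.\tag{9}$$
The final bound is preserved under independent unions.

The data pairs have mean measure $\Pi_0$ with density $n\kappa_0\,(p+s)(m)\,(p+s)(m')$, where $\kappa_0\asymp1$. Let $Q_i=\int q_i$. The pairs of simulation $i$ have mean density $n\kappa_iq_i(m)q_i(m')$, where $\kappa_i\asymp(Q_i+1/n)^{-1}$. The concatenated pairs therefore have mean measure $\Pi_1$ with density
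$$n\,p(m)\,p(m')\,V(m+m')\,e^{O(\eta)},\qquad V(t)=\sum_i\kappa_i\,u_i(t/2)^2 .$$

We claim that $V\asymp1$ on $[r-1,l+1]$. Each $u_i$ is monotone, so $Q_i\gtrsim\int u_i\ge(1-|t|/2)\,u_i(t/2)$. Hence $V(t)\lesssim u(t/2)\lesssim1$. In the other direction, Cauchy–Schwarz and $k\le n$ give
$$V(t)\ge\frac{u(t/2)^2}{\sum_i\kappa_i^{-1}}\gtrsim\frac1{1+k/n}\gtrsim1.$$
Since $V$ is convex, it has Lipschitz constant $O(1)$ on the middle half $I$. Thus $Ve^{O(\eta)}=V_j+O(\delta)$ on $I_j$, for constants $V_j\asymp1$.

*The mean.* On the set $\{m+m'\in I_j\}$, let $A_j$ be the integral of $p\otimes p$ over $SB\times SB$, and let $A_j'$ be its integral over the remainder. Let $S_j\ge0$ be the integral of $(p+s)\otimes(p+s)-p\otimes p$ over the whole set.

The convolution of the indicators of $[-1,l]$ and $[r,1]$ is bounded below on $I$. So $A_j\asymp h$, while $A_j'\lesssim h$. For every $m\in SR$ we have $I-m\subset[-1,1]$, which gives $\sum_jS_j\asymp\varepsilon$. By independence of data and simulation,
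$$\mathbb ET=\frac{\kappa_0}h\sum_j\Big[(A_j'+S_j)A_j\big(V_j+O(\delta)\big)-A_jA_j'\big(V_j+O(\delta)\big)\Big].$$
The terms $A_jA_j'V_j$ cancel, and there are $O(1/h)$ intervals. Hence $|\mathbb ET|\lesssim\delta$ when $s=0$, and $\mathbb ET\ge c\varepsilon-C\delta$ in general.

*The variance.* Write $n^2hT=\sum\sum H$, where the sums run over data pairs and simulated pairs. The kernel $H$ takes values in $\{0,\pm1\}$ and vanishes unless both mass sums lie in the same $I_j$. Conditioning on the simulation and using (9) for both processes gives
$$\operatorname{Var}(n^2hT)\lesssim\int\Big(\int H\,d\Pi_1\Big)^2d\Pi_0+\int\Big(\int H\,d\Pi_0\Big)^2d\Pi_1+\iint H^2\,d\Pi_0\,d\Pi_1.$$
Let $y_j\lesssim n(h+S_j)$ and $z_j\lesssim nh$ be the expected numbers of data and simulated pairs with sum in $I_j$. The right side is at most
$$\sum_j\big(y_jz_j^2+y_j^2z_j+y_jz_j\big)\lesssim n^3h^2+n^3h\,\varepsilon^2+n^2h.$$
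With $h\asymp n^{-1/2}$, we obtain $\operatorname{Var}T\lesssim n^{-1}+\varepsilon^2n^{-1/2}$. Chebyshev's inequality now shows that a threshold $C_1\delta$ discovers strength $C_2\delta$ for suitable constants $C_1,C_2$. $\square$
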